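# The Limits of Passive Damping: Aggregated Momentum Is Optimal for Every Number of Velocities

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated Momentum (AggMo) averages several velocities so that the fast ones damp the oscillations of the slow ones. We ask how much damping a given number of velocities can provide. Among all time-invariant first-order methods with $N$ memory buffers and resonance peak at most $M\ge2$, we determine the best convergence time at condition number $\kappa$, up to absolute constants. The answer is given by an elliptic integral. AggMo with positive weights and exponentially spaced damping coefficients attains it, on every smooth strongly convex function. In particular, the smallest peak compatible with full acceleration has order $N\sinh\frac{\log\kappa}{4N}$. This is $\kappa^{1/4}$ for one buffer, $\kappa^{1/8}$ for two, and $\log\kappa$ for unlimited memory. For fixed $N$, we also show that AggMo's original heuristics, equal weights and exponential spacing, are necessary up to constants for it to reach this order.

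## 1 Introduction

Momentum speeds up gradient descent at the cost of making it oscillate. Lucas et al. (2019) proposed to remove the oscillations by averaging velocities with different damping coefficients, such as $0$, $0.9$, $0.99$ and $0.999$. They compared this to protecting a structure from resonance by building it from several materials, and they supported the method with experiments.

Convergence rates alone cannot explain why the extra velocities help. On quadratics with a known range of curvatures, one velocity already gives the optimal rate (Polyak, 1964; Wu et al., 2024). We therefore take the physical analogy literally: we shake the objective sinusoidally and measure how much the optimizer amplifies the motion. *For a given speed and a given number of velocities, how small can this resonance be, and is averaging the best way to use the velocities?*

In this work we answer both questions. Up to absolute constants, the best convergence time with $N$ buffers and peak amplification $M\ge 2$ is the solution $\tau$ of

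$$
\kappa=\tau^{\,1+\mathbf F(\arccos(1/M),\,k)/\mathbf K(k)},\qquad \frac{\mathbf K(k)}{\mathbf K(\sqrt{1-k^2})}=\frac{\log\tau}{\pi N},\tag{1}
$$

where $\mathbf F$ and $\mathbf K$ are the incomplete and complete elliptic integrals of the first kind. The exponent lies between $1$, as for gradient descent, and $2$, as for full acceleration.

The lower bound allows arbitrary linear coupling between the buffers and uses only one-dimensional quadratics. The upper bound uses AggMo and holds for all smooth strongly convex objectives. Together they give a strict hierarchy in which every additional velocity helps.

## 2 Background: momentum as a linear filter

**Aggregated momentum.** Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$ and minimizer $\theta^*$. Write $g_t=\nabla f(\theta_t)$. With one learning rate $c_j>0$ per velocity (Lucas et al., 2019, Section 4), AggMo is

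$$
v^{(j)}_{t+1}=\beta_jv^{(j)}_t-g_t,\qquad \theta_{t+1}=\theta_t+\sum_{j=0}^Nc_jv^{(j)}_{t+1},\qquad v_0^{(j)}=0.\tag{2}
$$

We take $N\ge1$ and $0=\beta_0<\beta_1<\dots<\beta_N<1$. There are $K=N+1$ velocities but only $N$ buffers, since $v^{(0)}$ need not be stored. The original method has $c_j=\gamma/K$ and $\beta_j=1-a^j$ for a scale factor $a$.

**Competing methods.** An *$N$-buffer method* is an iteration $\theta_t=\theta_0-\sum_{l=1}^th_lg_{t-l}$ for which

$$
G(z)=\sum_{l\ge1}h_lz^{-l}=\frac{Q(z)}{P(z)},\qquad \deg Q<\deg P\le N+1,\qquad P(1)=0.
$$

Here $P,Q$ are coprime real polynomials and $P$ is monic. This is the usual model of a time-invariant method with $N+1$ state vectors and scalar coefficients (Lessard et al., 2016). Classical and Nesterov momentum have $N=1$. For AggMo,

$$
G(z)=\frac{zH(z)}{z-1},\qquad H(z)=\sum_{j=0}^N\frac{c_j}{z-\beta_j}.\tag{3}
$$

**Speed.** Along a direction of curvature $\lambda$, the characteristic polynomial is $\chi_\lambda=P+\lambda Q$. Let $\rho$ be its largest root modulus over $\lambda\in[\mu,L]$. We consider methods with $\rho<1$ and call $\tau=1/(1-\rho)$ the *convergence time*.

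**Resonance.** Replace the objective by $\frac\lambda2(\theta-u_t)^2$, where $u_t$ is a sinusoid of frequency $\omega$. The steady response is the drive multiplied by $T_\lambda(e^{i\omega})$, where $T_\lambda=\lambda G/(1+\lambda G)$. The *peak* of the method is

$$
\max_{\lambda\in[\mu,L]}\ \max_\omega\ |T_\lambda(e^{i\omega})|.
$$

For example, classical momentum has $T_\lambda=\gamma\lambda/[\gamma\lambda-(1+\beta)(1-\cos\omega)+i(1-\beta)\sin\omega]$. Cancelling the real part of the denominator shows that its peak is at least $\gamma L/(1-\beta)$. At Polyak's tuning this equals $\sqrt\kappa$.

The peak also measures oscillation when nothing is shaken. The increments of $\theta_t$ are then $\theta^*-\theta_0$ times the impulse response of $T_\lambda$. For a stable filter of degree $q$, the $\ell_1$ norm of the impulse response is between $1$ and $2q+1$ times the maximum gain (Boyd & Doyle, 1987). So the worst ratio of distance travelled to initial distance, over all curvatures, is between $1$ and $2N+3$ times the peak.

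## 3 Optimal passive damping with $N$ buffers

**The trade-off.** Fix $M>1$. For $p>0$ let

$$
S_p(y)=\sum_{j\in\mathbb Z}\operatorname{sech}(y-jp).
$$

Since $\int_0^{p/2}S_p=\pi/2$, there is a unique $d=d(p)\in(0,p)$ with

$$
\int_0^{d/2}S_p(y)\,dy=\arccos(1/M).\tag{4}
$$

For $\tau>1$ define

$$
\mathcal K(\tau)=\tau\exp\!\Big(N\,d\big(\tfrac{\log\tau}{N}\big)\Big).
$$

This is an increasing bijection of $(1,\infty)$, and we write $\tau_*=\tau_*(\kappa,M,N)$ for the solution of $\mathcal K(\tau_*)=\kappa$. Appendix A shows that this equation is (1). It also gives the elementary estimate

$$
\frac12\ \le\ M\cdot\frac{\sinh\big(\frac1{2N}\log(\tau_*^2/\kappa)\big)}{\sinh\big(\frac1{2N}\log\tau_*\big)}\ \le\ \frac\pi2.\tag{5}
$$

### 3.1 Using the trade-off

**Choosing the damping vector.** Put $p=(\log\tau_*)/N$ and $d=d(p)$. For $j\in\mathbb Z$ let $b_j=e^{-jp}/8$ and $b_j'=e^db_j$. Define

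$$
H(z)=\frac{\gamma}{z}\prod_{j=1}^N\frac{s+b_j'}{s+b_j},\qquad s=\frac{z-1}{z+1},\qquad\gamma=\frac1{70L}.\tag{6}
$$

The poles of $H$ are $\beta_0=0$ and $\beta_j=(1-b_j)/(1+b_j)$ for $1\le j\le N$. Its residues $c_j$ are positive by Lemma 7 below, so (6) defines an instance of (2).

**Computational and memory overhead.** The coefficients are computed once. Each step then uses one gradient and $N$ buffers.

## 4 Recovering the original AggMo

For fixed $N$, Section 5 shows that a fully accelerated method has peak at least of order $\kappa^{1/(4N)}$. The recipe of Lucas et al. attains this order, and it is essentially the only version of AggMo that does.

**Proposition 1.**

*(a) AggMo with $c_j=1/(2KL)$, $\beta_j=1-a^j$ and $a=\kappa^{-1/(2N)}$ has $\tau\le2K\sqrt\kappa$ and peak at most $6K\kappa^{1/(4N)}$.*

*(b) Fix $N$ and $C$. For sufficiently large $\kappa$, every instance of (2) with $\tau\le C\sqrt\kappa$ and peak at most $C\kappa^{1/(4N)}$ satisfies*

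$$
1-\beta_j\asymp\kappa^{-j/(2N)},\qquad c_j\asymp1/L\qquad(0\le j\le N),
$$

*with constants depending only on $N$ and $C$.*

The proof is in Appendix D. For $N=1$ this is the scaling of Nesterov momentum.

## 5 Convergence analysis

### 5.1 A lower bound on quadratics

**Theorem 1.** *Let $M>1$. Every $N$-buffer method with peak at most $M$ satisfies $\kappa\le200\,\mathcal K(\tau)$. Consequently $\tau\ge\tau_*/200$.*

The proof is in Appendix B. A small peak requires a phase margin at every frequency, while fast convergence limits the integral of that margin. A method with few buffers cannot keep its margin nearly constant, so it must use more than the minimum at most frequencies. We show that exponential spacing makes this excess as small as possible.

### 5.2 A matching bound beyond quadratics

**Theorem 2.** *Let $M\ge2$. AggMo with the coefficients (6) has peak at most $M$ and $\tau\le280\,\tau_*$. Moreover, the following hold for every $L$-smooth, $\mu$-strongly convex $f$.*

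*(a) For all $t\ge0$,*

$$
f(\theta_t)-f(\theta^*)\le2\Big(1-\frac1{140\,\tau_*}\Big)^t\big(f(\theta_0)-f(\theta^*)\big).
$$

*(b) Suppose instead that $g_t=\nabla f(\theta_t-u_t)$, where $u_t=\operatorname{Re}(ue^{i\omega t})$, $u\in\mathbb C^n$ and $0<\omega<\pi$. Then the iterates are bounded, and their amplitude at the driving frequency satisfies*

$$
\limsup_{T\to\infty}\Big\|\frac2T\sum_{t<T}\theta_te^{-i\omega t}\Big\|\le M\|u\|.
$$

The proof is in Appendix C. The two ends of the trade-off have simple forms.

**Corollary 1.**

*(a) An $N$-buffer method with peak at most $M$ has speedup*

$$
\kappa/\tau\le200\big(M+\sqrt{M^2-1}\big)^{2N}.
$$

*For fixed $N$ and $M\ge2$, AggMo attains this up to an absolute constant as $\kappa\to\infty$.*

*(b) Fix $C\ge560$. Uniformly in $N\ge1$ and $\kappa>4$, the least peak among $N$-buffer methods with $\tau\le C\sqrt\kappa$ is*

$$
\Theta\Big(N\sinh\frac{\log\kappa}{4N}\Big),
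$$

*and AggMo attains this order.*

Thus at a fixed level of resonance, each velocity multiplies the available speedup by about $4M^2$. At full acceleration, the least peak stops improving in order once $N$ reaches $\log\kappa$.

## 6 Related work

Lucas et al. (2019) computed the quadratic rates of AggMo numerically and proved a regret bound with decaying momentum. Danilova (2022) analyzed it on smooth objectives and obtained non-accelerated rates. Our Lyapunov function uses the same virtual iterate as that analysis. Neither work bounds the resonance.

Several studies find that one buffer is enough for other criteria. Sarlette (2014) and Wu et al. (2024) show this for quadratic rates, and Lessard & Seiler (2019) for rates certified by certain integral quadratic constraints. Van Scoy & Lessard (2021) give numerical evidence that one buffer is nearly optimal under additive noise. Gürbüzbalaban (2023) studies the worst-case amplification of additive gradient errors by one-buffer methods. Corollary 1 shows that for resonance, no fixed number of buffers is enough.

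Yarotsky (2025) accelerates stochastic gradient descent using infinite memory and approximates that memory on a geometric grid. Cao (2026) and Song (2026) bound the number of states needed to approximate a prescribed power-law kernel. Theorem 1 prescribes no kernel and bounds the performance of every method of a given size.

Our tools are classical. The gain–phase integral and the ideal constant-phase loop are due to Bode (1945). The limit $N\to\infty$ of (1) is the slope of that loop, and we claim no novelty for it. The ratio $\chi_\mu/\chi_L$ comes from Tannenbaum's gain-margin argument (see Wu et al., 2024). Geometric sequences of poles and zeros are the construction of Oustaloup et al. (2000), and elliptic functions have long been used in phase approximation (Darlington, 1950). Lemma 4 adapts the integral estimate of Newman (1964). Lemma 8 uses the off-by-one multiplier of Lessard et al. (2016).

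To our knowledge, the finite-$N$ law, the optimality of the geometric construction among all methods of the same degree, and Proposition 1 are new.

## 7 Evaluation

We ran no training experiments. The table evaluates the expressions in Proposition 1 and Corollary 1(b) at $\kappa=10^6$. Its last row omits the constants in the corollary, so it only indicates a trend.

| Buffers $N$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| Order of least peak | $\kappa^{1/4}$ | $\kappa^{1/8}$ | $\kappa^{1/12}$ | $\log\kappa$ |
| Scale factor $a$ | 0.001 | 0.032 | 0.1 | – |
| $N\sinh\frac{\log\kappa}{4N}$ | 15.8 | 5.4 | 4.3 | 3.5 |

The column $N=3$ corresponds to the damping vector $[0,0.9,0.99,0.999]$ used by Lucas et al.

## 8 Conclusion

Speed, resonance and memory obey a single trade-off, and AggMo attains it up to absolute constants. Coupled buffers, negative weights and complex damping coefficients can therefore improve the convergence time by at most a constant factor. Our results concern time-invariant methods, the upper bound assumes $M\ge2$, and we have not optimized the constants.

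# Appendices

Throughout, $\varphi=\arcsin(1/M)$, so that $1/M\le\varphi\le\pi/(2M)$. For $z=e^{i\omega}$ we write $\Omega=\tan(\omega/2)$, so that $s=(z-1)/(z+1)=i\Omega$.

## A The Trade-off Function

Poisson summation gives

$$
S_p(y)=\frac\pi p\Big(1+2\sum_{l\ge1}\operatorname{sech}(\pi^2l/p)\cos(2\pi ly/p)\Big)=\frac{2\mathbf K}{p}\operatorname{dn}\Big(\frac{2\mathbf Ky}{p},k\Big).
$$

The second equality is the Fourier series of $\operatorname{dn}$ (DLMF 22.11.3) with nome $e^{-\pi^2/p}$. This nome corresponds to $\mathbf K(k)/\mathbf K(\sqrt{1-k^2})=p/\pi$. In particular, $S_p$ is strictly decreasing on $[0,p/2]$.

The left side of (4) is therefore the Jacobi amplitude $\operatorname{am}(\mathbf Kd/p)$. Hence $d/p=\mathbf F(\arccos(1/M),k)/\mathbf K(k)$, which gives (1).

We will also use the function

$$
m_*(x)=\frac\pi2-\frac12\int_{x-d/2}^{x+d/2}S_p(y)\,dy .
$$

**Lemma 1.**

*(a) $d(p)$ is continuous and nondecreasing, and tends to $2\operatorname{arccosh}M$ as $p\to\infty$. Hence $\mathcal K(C\tau)\ge C\mathcal K(\tau)$ for $C\ge1$.*

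*(b) For $0\le y\le p$, the value $S_p(y)$ lies between one and two times*

$$
\frac{e^{-y}+e^{y-p}}{1-e^{-p}}=\frac{\cosh(p/2-y)}{\sinh(p/2)}.
$$

*(c) $m_*$ is even and $p$-periodic. On $[0,p/2]$ it increases strictly from $\varphi$ to a value below $\pi/2$. Also $\int_0^pm_*=\frac\pi2(p-d)$.*

**Proof.** (a) For fixed $y\ge0$ and $p\ge2y$, each $|y-jp|$ is nondecreasing in $p$. So $S_p(y)$ decreases to $\operatorname{sech}y$. Now use (4) and $\int_0^x\operatorname{sech}=\arccos(\operatorname{sech}x)$. Continuity follows from the continuity and positivity of $S_p$.

(b) Sum the bounds $e^{-|x|}\le\operatorname{sech}x\le2e^{-|x|}$.

(c) $S_p(y)$ is a strictly increasing function of $\cos(2\pi y/p)$. For $0<x<p/2$,

$$
\cos\tfrac{2\pi(x-d/2)}p-\cos\tfrac{2\pi(x+d/2)}p=2\sin\tfrac{2\pi x}p\sin\tfrac{\pi d}p>0,
$$

so $m_*'(x)>0$. The rest follows from (4) and $\int_0^pS_p=\pi$. ∎

Since $\varphi=\int_{d/2}^{p/2}S_p$, part (b) yields

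$$
\frac{\sinh\frac{p-d}2}{\sinh\frac p2}\le\varphi\le\frac{2\sinh\frac{p-d}2}{\sinh\frac p2}.\tag{7}
$$

At $p=(\log\tau_*)/N$ we have $N(p-d)=\log(\tau_*^2/\kappa)$, which proves (5).

**Proof of Corollary 1.** Part (a) follows from the two theorems and Lemma 1(a). For attainment, note that $d<p$ gives $\tau_*>\sqrt\kappa$, so $p\to\infty$ with $\kappa$.

For the lower bound in (b), let $M>1$ be any upper bound on the peak. Theorem 1 gives $\sqrt\kappa<\tau_*\le200C\sqrt\kappa$. By (5) and the convexity of $\sinh$ on $[0,\infty)$,

$$
M\ge\frac{N\sinh\frac{\log\kappa}{4N}}{2\sinh\log(200C)}.
$$

For the upper bound, put $p=\log(2\sqrt\kappa)/N$ and

$$
M=\max\Big\{2,\ \frac\pi2\cdot\frac{\sinh(p/2)}{\sinh((\log2)/N)}\Big\}.
$$

For $\kappa>4$ this is $O(N\sinh\frac{\log\kappa}{4N})$. The left inequality in (7) gives $p-d(p)\le(\log4)/N$. Hence $\mathcal K(2\sqrt\kappa)\ge\kappa$ and $\tau_*\le2\sqrt\kappa$. Theorem 2 completes the proof. ∎

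## B Lower Bound Proof

Fix an $N$-buffer method with peak at most $M$. We have $\tau>1$, since $\rho=0$ would force $\chi_\mu=\chi_L$. Set $\Psi=\chi_\mu/\chi_L$. On $|z|>\rho$ this function is analytic and nonzero, with $\Psi(1)=1/\kappa$ and $\Psi(\infty)=1$.

It is also never negative there. Indeed, $\Psi(z)=-y<0$ would make $z$ a root of $\chi_\mu+y\chi_L=(1+y)\chi_\lambda$ for some $\lambda\in[\mu,L]$. Hence $\operatorname{Arg}\Psi\in(-\pi,\pi)$ is harmonic on $|z|>\rho$ and vanishes at $z=\pm1$. For $\Omega>0$ define

$$
A(\Omega)=\operatorname{Arg}\Psi(e^{i\omega}),\qquad m(\Omega)=\pi-A(\Omega).
$$

The next three lemmas express the constraints that the peak, the speed and the memory place on the margin $m$.

**Lemma 2.** *$m(\Omega)\ge\varphi$ for all $\Omega>0$.*

**Proof.** If $Q(e^{i\omega})=0$ then $A=0$. Otherwise let $\psi=-P/Q$ at $e^{i\omega}$. The peak bound says that $|\psi-\lambda|\ge\lambda\sin\varphi$ for all $\lambda\in[\mu,L]$.

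Since $\Psi=(\mu-\psi)/(L-\psi)$, the number $|A|$ is the angle at $\psi$ in the triangle with vertices $\mu,\psi,L$. Suppose it exceeds $\pi-\varphi$. Then it is obtuse, and the angle $\alpha$ at $\mu$ is less than $\varphi$. Choose $\lambda\in[\mu,L]$ so that $\lambda-\psi$ is perpendicular to $\mu-\psi$. Then $|\psi-\lambda|=(\lambda-\mu)\sin\alpha<\lambda\sin\varphi$, a contradiction. ∎

**Lemma 3.**
$$
\log\kappa\le\log200+2\log\tau-\frac2\pi\int_{1/\tau}^1m(\Omega)\frac{d\Omega}\Omega.
$$

**Proof.** As a function of $s$, the quotient $(\log\Psi+\log\kappa)/s$ is bounded and analytic on $\operatorname{Re}s\ge0$. Poisson's formula for its real part at $s=1$ gives

$$
\log\kappa=\frac2\pi\int_0^\infty\frac{A(\Omega)}{\Omega(1+\Omega^2)}\,d\Omega.
$$

A harmonic function bounded by $\pi$ on a disc of radius $1/\tau$ has gradient at most $4\tau$ at the centre. Applying this at each point of the unit circle gives $|A(\Omega)|\le\min(\pi,8\tau\Omega)$. We split the integral into three ranges.

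- The range $(0,1/\tau)$ contributes at most $\pi+\pi\log(8/\pi)$.
- The range $(1,\infty)$ contributes at most $\frac\pi2\log2$.
- On $(1/\tau,1)$, deleting the factor $1/(1+\Omega^2)$ changes the integral by at most $\frac\pi2\log2$.

Substitute $A=\pi-m$ on the middle range and use $(16e/\pi)^2<200$. ∎

For $r,y>0$ write $\ell(r,y)=\log\left|\frac{r+y}{r-y}\right|\ge0$. Expanding in a power series gives

$$
\int_0^\infty\ell(\Omega,y)\,\frac{d\Omega}\Omega=\frac{\pi^2}2.\tag{8}
$$

**Lemma 4.** *Let $E=\{\Omega>0:m(\Omega)<\pi/2\}$. For every $y>0$,*

$$
\int_E\ell(\tan m(\Omega),y)\,\frac{d\Omega}\Omega\le N\pi^2.
$$

**Proof.** Assume $E$ is nonempty. Write $\Psi=U_1(s)/U_2(s)$, with real polynomials of degree at most $N+1$ that do not vanish on the imaginary axis. Then

$$
U_1(i\Omega)U_2(-i\Omega)=X(\Omega)+iY(\Omega)
$$

has argument $A(\Omega)$, where $X$ is an even real polynomial and $Y$ is an odd one. The polynomial $Z=Y+yX$ has degree at most $2N+2$, and $Z(0)\ne0$. On $E$ we have $\tan m=-Y/X$, so

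$$
\ell(\tan m,y)=\log\left|\frac{Z(-\Omega)}{Z(\Omega)}\right|=\sum_{Z(\zeta)=0}\log\left|\frac{\Omega+\zeta}{\Omega-\zeta}\right|,
$$

with roots counted by multiplicity.

The function $A$ vanishes at $0$ and $\infty$ and exceeds $\pi/2$ somewhere. It therefore equals $\arctan y$ at two distinct positive points, and at each of them $Z(-\Omega)=0$. So $Z$ has two negative roots, and at most $2N$ roots with positive real part.

A root with $\operatorname{Re}\zeta\le0$ contributes a nonpositive term. Any other root contributes at most $\ell(\Omega,|\zeta|)$. Now apply (8). ∎

We next show that $m_*$ uses up the allowance in Lemma 4, at the rate of one buffer per period. Let $p=(\log\tau)/N$, $r_0=\tan\varphi$ and $r_1=\tan m_*(p/2)$.

**Lemma 5.** *For $r_0<y<r_1$, we have $\int_0^p\ell(\tan m_*(x),y)\,dx\ge\pi^2$.*

**Proof.** We can write $m_*(w)=\frac12\int_J\operatorname{sech}(w-x)\,dx$, where $J$ is the complement of $\bigcup_j[jp-d/2,jp+d/2]$. On the strip $|\operatorname{Im}w|<\pi/2$ the integrand has positive real part, and its integral over all of $\mathbb R$ is $\pi$. So $m_*$ extends analytically to the strip, with $0<\operatorname{Re}m_*<\pi/2$. It follows that $r_*(\Omega)=\tan m_*(\log\Omega)$ maps the right half-plane into itself.

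By Lemma 1(c), $\tan m_*(x_1)=y$ for some $x_1\in(0,p/2)$. The function $(r_*-y)/(r_*+y)$ is bounded by one and vanishes at the distinct points $e^{\pm x_1+jp}$. Dividing by any finite set of the corresponding Blaschke factors preserves this bound. Hence

$$
\ell(r_*(\Omega),y)\ge\sum_{\pm}\sum_{j\in\mathbb Z}\ell(\Omega,e^{\pm x_1+jp})\qquad(\Omega>0).
$$

Integrate over $[1,e^p]$ against $d\Omega/\Omega$. Each of the two sums over $j$ unfolds into the integral (8). ∎

The last lemma tells us how to average over $y$.

**Lemma 6.** *There are a finite positive measure $\nu$ on $(r_0,r_1)$ and a constant $h\le\pi/2$ such that*

$$
U(r)=\arctan r+\int\ell(r,y)\,d\nu(y)
$$

*equals $h$ on $[r_0,r_1]$ and is at least $h$ on $[r_1,\infty)$.*

**Proof.** Let $c=\sqrt{(1+r_0^2)/(1+r_1^2)}$ and define

$$
d\nu(y)=\frac c\pi\sqrt{\frac{r_1^2-y^2}{y^2-r_0^2}}\,\frac{dy}{1+y^2},\qquad
\Phi(w)=\frac1{1+w}\left(c\sqrt{\frac{w-r_1^2}{w-r_0^2}}-1\right).
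$$

The square root in $\Phi$ tends to $1$ at infinity. The choice of $c$ removes the pole at $w=-1$, so $\Phi$ is analytic off $[r_0^2,r_1^2]$ and vanishes at infinity. Cauchy's formula, with the contour collapsed onto this interval, gives $\Phi(w)=\int\frac{2y}{y^2-w}\,d\nu(y)$.

Extend $U$ to the right half-plane using $\operatorname{Re}\arctan r$ and the same formula for $\ell$. The extension is continuous, because $\nu$ has a density in $L^{3/2}$. Off $[r_0,r_1]$ it is locally the real part of an analytic function with derivative

$$
\frac1{1+r^2}+\Phi(r^2)=\frac c{1+r^2}\sqrt{\frac{r^2-r_1^2}{r^2-r_0^2}}.
$$

The boundary values of this derivative on $(r_0,r_1)$ are purely imaginary, so $U$ equals a constant $h$ there. On $(r_1,\infty)$ the derivative is positive, so $U$ increases from $h$ to its limit $\pi/2$. ∎

**Proof of Theorem 1.** For every $\Omega>0$,

$$
m(\Omega)+\mathbf 1_E(\Omega)\int\ell(\tan m(\Omega),y)\,d\nu(y)\ge h.
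$$

On $E$ this follows from Lemmas 2 and 6. Off $E$ it holds because $m\ge\pi/2\ge h$. Integrate over $[1/\tau,1]$, which has logarithmic length $Np$, and apply Lemma 4. Writing $|\nu|$ for the total mass,

$$
\int_{1/\tau}^1m\,\frac{d\Omega}\Omega\ge N\big(hp-\pi^2|\nu|\big).
$$

On the other hand, $U(\tan m_*(x))=h$ for every $x$. Integrating over one period and using Lemmas 1(c) and 5 gives

$$
hp\ge\frac\pi2(p-d)+\pi^2|\nu|.
$$

So the integral of $m$ is at least $\frac\pi2N(p-d)$. Lemma 3 now gives $\log\kappa\le\log200+\log\tau+Nd$, that is, $\kappa\le200\mathcal K(\tau)$. By Lemma 1(a), $\kappa\le\mathcal K(200\tau)$, and hence $\tau_*\le200\tau$. ∎

## C Convergence Proof

We now assume $M\ge2$ and use the coefficients of Section 3.1. Write $\delta_j=1-\beta_j$ and $\Gamma=\sum_jc_j/\delta_j$.

**Lemma 7.** *All $c_j$ are positive, and*

$$
c_0\le\gamma,\qquad\sum_{j\ge1}\frac{c_j}{\beta_j}\le\frac{c_0}2,\qquad\mu\Gamma=\frac1{70\tau_*},\qquad\delta_j\ge\frac2{9\tau_*}.
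$$

**Proof.** Since $b_j<b_j'<b_{j-1}$, the $N$ zeros of $H$ strictly interlace its $N+1$ poles. Its leading coefficient is positive, so all its residues are positive. The same inequalities make the following products telescope:

$$
c_0=\gamma\prod_{j=1}^N\frac{1-b_j'}{1-b_j}\in\Big[\frac{7\gamma}8,\gamma\Big],\qquad\sum_{j=0}^Nc_j=\gamma\prod_{j=1}^N\frac{1+b_j'}{1+b_j}\le\frac{9\gamma}8.
$$

Thus $\sum_{j\ge1}c_j\le2c_0/7$, while $\beta_j\ge7/9$ for $j\ge1$. Finally, $\Gamma=H(1)=\gamma e^{Nd}=\gamma\kappa/\tau_*$, and $\delta_N=2b_N/(1+b_N)$ with $b_N=1/(8\tau_*)$. ∎

**Lemma 8.** *For every $\omega$,*

$$
R(\omega):=\operatorname{Re}H(e^{i\omega})+\frac{1-\cos\omega}L\ \ge\ \frac{|H(e^{i\omega})|}M.
$$

**Proof.** By symmetry and continuity, take $0<\omega<\pi$.

Suppose first that $\Omega\ge1/8$. Telescoping gives $|H|\le\gamma|i\Omega+b_0|/\Omega\le\sqrt2\gamma$. Also $(1-\cos\omega)/L\ge2/(65L)\ge\frac32\sqrt2\gamma$. Hence $R\ge|H|/2$.

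Now suppose that $\Omega<1/8=b_0$. Define

$$
\Lambda_j=\arctan\frac\Omega{b_j}-\arctan\frac\Omega{b_j'}=\int_{b_j}^{b_j'}\frac{\Omega\,dy}{\Omega^2+y^2}>0.
$$

Then $-\arg H=\omega+\sum_{j=1}^N\Lambda_j$. The substitution $y=\Omega e^{-x}$ and Lemma 1(c) give

$$
\sum_{j\in\mathbb Z}\Lambda_j=\frac\pi2-m_*\big(\log(8\Omega)-d/2\big)\le\frac\pi2-\varphi.
$$

We claim that the terms with $j\le0$ sum to at least $\omega$. By (4), $M\ge2$ and Lemma 1(b),

$$
\frac\pi3\le\frac2{1-e^{-p}}\Big(\int_0^{d/2}e^{-y}dy+\int_{p-d/2}^pe^{-y}dy\Big)\le\frac{2(1-e^{-d})}{1-e^{-p}}.
$$

Using $\Omega\le y$ in the integrals defining $\Lambda_j$ for $j\le0$, we obtain

$$
\sum_{j\le0}\Lambda_j\ge\frac\Omega2\sum_{j\le0}\Big(\frac1{b_j}-\frac1{b_j'}\Big)=4\Omega\,\frac{1-e^{-d}}{1-e^{-p}}\ge2\Omega\ge\omega.
$$

Hence $0\le-\arg H\le\pi/2-\varphi$, and so $\operatorname{Re}H\ge|H|/M$. ∎

Translate so that $\theta^*=0$ and $f(0)=0$, and write $f_t=f(\theta_t)$. We use the standard inequalities (Nesterov, 2004, Section 2.1)

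$$
f_t-f_{t-1}\le\langle g_t,\theta_t-\theta_{t-1}\rangle-\frac{\|g_t-g_{t-1}\|^2}{2L},\qquad f_t\le\langle g_t,\theta_t\rangle-\frac\mu2\|\theta_t\|^2.\tag{9}
$$

Set $\sigma=\mu\Gamma/2=1/(140\tau_*)$ and $w_j=c_j(1-\sigma/\delta_j)$. Lemma 7 gives $\sigma\le\delta_j/4$, so $\frac34c_j\le w_j\le c_j$. Define

$$
y_t=\theta_t+\sum_{j\ge1}\frac{c_j\beta_j}{\delta_j}v_t^{(j)},\qquad
V_t=f_{t-1}+\frac\sigma{2\Gamma}\|y_t\|^2+\sum_{j\ge1}\frac{w_j}{2\beta_j}\|v_t^{(j)}\|^2.
$$

**Lemma 9.** *For any initial velocities and all $t\ge1$, we have $V_{t+1}\le(1-\sigma)V_t$.*

**Proof.** Add the inequalities (9) with weights $1-\sigma$ and $\sigma$:

$$
f_t-(1-\sigma)f_{t-1}\le\sigma\langle g_t,y_t\rangle+\sum_{j\ge0}w_j\langle g_t,v^{(j)}_t\rangle-\frac{1-\sigma}{2L}\|g_t-g_{t-1}\|^2-\frac{\sigma\mu}2\|\theta_t\|^2.
$$

From (2), $y_{t+1}=y_t-\Gamma g_t$ and $v_t^{(0)}=-g_{t-1}$. Therefore

$$
\begin{aligned}
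2\Gamma\langle g_t,y_t\rangle&=\|y_t\|^2-\|y_{t+1}\|^2+\Gamma^2\|g_t\|^2,\\
2\beta_j\langle g_t,v_t^{(j)}\rangle&=\beta_j^2\|v_t^{(j)}\|^2-\|v_{t+1}^{(j)}\|^2+\|g_t\|^2\qquad(j\ge1),\\
2\langle g_t,v_t^{(0)}\rangle&\le\|g_t-g_{t-1}\|^2-\|g_t\|^2.
\end{aligned}
$$

After substituting, the coefficient of $\|g_t-g_{t-1}\|^2$ is $\frac12(1-\sigma)(c_0-1/L)\le0$. Since $\sigma\Gamma=\sum_j(c_j-w_j)$, the coefficient of $\frac12\|g_t\|^2$ is

$$
\sigma\Gamma-w_0+\sum_{j\ge1}\frac{w_j}{\beta_j}\le-(1-2\sigma)c_0+\sum_{j\ge1}\frac{c_j}{\beta_j}\le0.\tag{10}
$$

Dropping both terms leaves

$$
V_{t+1}-(1-\sigma)V_t\le\frac{\sigma^2}{2\Gamma}\|y_t\|^2-\frac{\sigma\mu}2\|\theta_t\|^2-\sum_{j\ge1}\frac{w_j(1-\sigma-\beta_j^2)}{2\beta_j}\|v_t^{(j)}\|^2.
$$

By Cauchy–Schwarz, $\|y_t\|^2\le2\|\theta_t\|^2+2\Gamma\sum_{j\ge1}c_j\|v_t^{(j)}\|^2/\delta_j$. The terms in $\theta_t$ then cancel, because $\sigma=\mu\Gamma/2$. The coefficient of $\|v_t^{(j)}\|^2$ is at most $c_j\delta_j(\frac1{16}-\frac9{32})<0$. ∎

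**Proof of Theorem 2.** *Convergence.* With zero initial velocities, $y_1=\theta_0-\Gamma g_0$ and $v_1^{(j)}=-g_0$. Using $\langle g_0,\theta_0\rangle\ge0$, inequality (10) and $\|g_0\|^2\le2Lf_0$,

$$
V_1\le f_0+\frac\mu4\|\theta_0\|^2+\frac{w_0}2\|g_0\|^2\le2f_0.
$$

Since $f_t\le V_{t+1}$, Lemma 9 proves (a).

On a quadratic of curvature $\lambda$, the iterates have transform $\theta_0zP/((z-1)\chi_\lambda)$. Every nonzero root of $\chi_\lambda$ is a pole of this transform. Thus (a) gives $\rho\le\sqrt{1-\sigma}$, and $\tau\le2/\sigma=280\tau_*$.

*The peak.* By (3), $T_\lambda=H/(H+(1-z^{-1})/\lambda)$. For $\lambda\le L$ the denominator has real part at least $R(\omega)$ on the unit circle. Lemma 8 gives $|T_\lambda|\le M$.

*The driven iteration.* The quantity $V_t$ bounds a positive multiple of the squared norm of the state $(\theta_t,v_t)$, and $V_1$ is at most a multiple of the squared norm of the initial state. By Lemma 9, some fixed number of undriven steps therefore halves the norm of any state. The update is globally Lipschitz, and the drive changes each step by a bounded amount. Hence the driven state and gradients remain bounded.

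For a real vector sequence $q$ supported on $[0,T)$, with Fourier transform $\hat q$, define

$$
\mathcal Q(q)=\frac1{2\pi}\int_{-\pi}^\pi R(\xi)\|\hat q(\xi)\|^2d\xi\ge0.
$$

Write $\mathcal Q(\cdot,\cdot)$ for the associated bilinear form, and let $g$ denote the gradient sequence truncated to $[0,T)$.

Sum the first inequality of (9), applied at the points $\theta_t-u_t$. The increments of $\theta_t$ are the output of the filter $-H$ applied to the gradients, so Parseval's identity gives

$$
\mathcal Q(g)\le-\sum_{t<T}\langle g_t,u_t-u_{t-1}\rangle+O(1)\le\frac T2|1-e^{-i\omega}|\,\|u\|\,\|\bar g\|+O(1),
$$

where $\bar g=\frac2T\sum_{t<T}g_te^{-i\omega t}$.

Take $q_t=\operatorname{Re}(\bar ge^{i\omega t})$ on $[0,T)$. The Fourier coefficients of $R$ decay exponentially, so filtering $q$ by $R$ gives $R(\omega)q$ up to an error of bounded $\ell_1$ norm. Hence both $\mathcal Q(g,q)$ and $\mathcal Q(q)$ equal $\frac T2R(\omega)\|\bar g\|^2+O(1)$. From $\mathcal Q(g-q)\ge0$ we obtain

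$$
R(\omega)\|\bar g\|^2\le|1-e^{-i\omega}|\,\|u\|\,\|\bar g\|+O(1/T).
$$

Finally, $\bar\theta=\frac2T\sum_{t<T}\theta_te^{-i\omega t}$ satisfies $(1-e^{-i\omega})\bar\theta=-H(e^{i\omega})\bar g+O(1/T)$. As $H$ has no zeros on the unit circle, $R(\omega)>0$. Thus $\limsup\|\bar\theta\|\le|H(e^{i\omega})|\,\|u\|/R(\omega)\le M\|u\|$. ∎

### C.1 Open questions on convergence

The exact constant between Theorems 1 and 2 remains open, as does a bound that is uniform as $M\to1$. Theorem 2(b) controls the response at the driving frequency. A nonquadratic objective can also generate harmonics, for which we have no sharp bound.

## D Exponential Spacing

For any instance of (2), write

$$
G=\sum_j\frac{c_j}{D_j},\qquad D_j(z)=z+\frac{\beta_j}z-1-\beta_j.
$$

For $0<\omega<\pi$,

$$
D_j(e^{i\omega})=(1+\beta_j)(1-\cos\omega)(-1+ix_j),\qquad x_j=\frac{1-\beta_j}{(1+\beta_j)\Omega}.\tag{11}
$$

**Proof of Proposition 1(a).** We first locate the roots of $1+\lambda G$.

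- If $z$ is not real and $|z|^2>\beta_N$, then all $\operatorname{Im}D_j$ have the same strict sign, so $G$ is not real.
- If $z>1$, then $G>0$.
- If $z<0$, then $|D_j|\ge1$, so $|\lambda G|\le1/2$.
- A root in $(\beta_N,1)$ satisfies $1-z=\lambda\sum_jc_jz/(z-\beta_j)\ge\mu c_N/(1-\beta_N)=1/(2K\sqrt\kappa)$.

All other roots of $\chi_\lambda$ have modulus at most $\sqrt{\beta_N}\le1-1/(2\sqrt\kappa)$. This proves the bound on $\tau$.

For the peak, if $\Omega>1$ then $|D_j|\ge1$, so $|T_\lambda|\le1$. Otherwise we use $|T_\lambda|\le|G|/|\operatorname{Im}G|$ together with

$$
\frac{|\operatorname{Im}G|}{|G|}\ge\frac{\sum_j(1+\beta_j)^{-1}x_j/(1+x_j^2)}{\sum_j(1+\beta_j)^{-1}(1+x_j^2)^{-1/2}}.
$$

If every $x_j\ge1$, this ratio is at least $1/\sqrt2$. If not, then $x_0\ge1$ and $x_{j+1}/x_j\ge a/2$ imply that some $x_j$ lies in $[\sqrt{a/2},\sqrt{2/a}]$. The ratio is then at least $\sqrt{a/2}/(4K)\ge\sqrt a/(6K)$. ∎

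**Proof of Proposition 1(b).** Scale so that $L=1$. Put $\delta_j=1-\beta_j$, $a=\kappa^{-1/(2N)}$ and $\varepsilon=a^N=\kappa^{-1/2}$. Implied constants depend only on $N$ and $C$.

*Some slow velocity has constant weight.* The roots of $\chi_L$ lie in the unit disc and sum to $1+\sum_j\beta_j-\sum_jc_j$. Hence $\sum_jc_j\le2(N+1)$.

Factoring $\chi_\lambda$ over its roots gives $1\le\chi_\lambda(1+\varepsilon)/\chi_\lambda(1)\le(1+C)^{N+1}$. Therefore

$$
\frac1{1+G(1+\varepsilon)}\le\frac{\chi_\mu(1+\varepsilon)}{\chi_L(1+\varepsilon)}\lesssim\frac1\kappa.
$$

By (3), this implies $\sum_jc_j\varepsilon/(\varepsilon+\delta_j)\gtrsim1$ for large $\kappa$. So some index $l$ has $c_l\gtrsim1$ and $\delta_l\lesssim\varepsilon$.

*Every frequency is near some $\delta_j$.* By (11), for $\varepsilon\le\Omega\le1$,

$$
-\operatorname{Re}G\asymp\Omega^{-2},\qquad|\operatorname{Im}G|\lesssim\Omega^{-2}\sum_jc_j\min(\delta_j/\Omega,\Omega/\delta_j).
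$$

There is thus a constant $B\ge1$ such that $\lambda=-1/\operatorname{Re}G$ lies in $[\mu,L]$ whenever $B\varepsilon\le\Omega\le1/B$. For this $\lambda$ we have $|T_\lambda|=|G|/|\operatorname{Im}G|$. The peak bound gives

$$
\sum_jc_j\min(\delta_j/\Omega,\Omega/\delta_j)\gtrsim\sqrt a\qquad(B\varepsilon\le\Omega\le1/B).\tag{12}
$$

*Spacing.* Let $\delta_j'=\max(\delta_j,\varepsilon)$. We claim that $\delta'_{j+1}\gtrsim a\delta_j'$. This is immediate if $\delta_j'/\delta_{j+1}'\le B^2$. Otherwise it follows from (12) at $\Omega=\sqrt{\delta_j'\delta_{j+1}'}$.

Since $\delta_0'=1$ and $\delta_N'\lesssim a^N$, we conclude that $\delta_j'\asymp a^j$ for all $j$. For large $\kappa$ this gives $\delta_j\asymp a^j$ for $j<N$. In particular $l=N$, so $c_N\asymp1$.

Now apply (12) at $\Omega=\eta a^{N-1/2}$, with a small constant $\eta$. The terms with $j<N$ contribute $O(\eta\sqrt a)$. Hence $\delta_N/\Omega\gtrsim\sqrt a$, and so $\delta_N\asymp a^N$.

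*Weights.* Fix $j<N$ and apply (12) at $\Omega=a^{j+1/2}/\eta$. The indices above $j$ contribute $O(\eta\sqrt a)$, and those below $j$ contribute $O(a^{3/2}/\eta)$. The index $j$ contributes $O(c_j\sqrt a/\eta)$. Taking $\eta$ small and then $\kappa$ large gives $c_j\gtrsim1$. ∎
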